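\documentclass{scrartcl}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\Jdx}{\mathcal{J}}
\newcommand{\Kdx}{\mathcal{K}}
\newcommand{\ctI}{\mathcal{T}_{\Idx}}
\newcommand{\ctJ}{\mathcal{T}_{\Jdx}}
\newcommand{\ctK}{\mathcal{T}_{\Kdx}}
\newcommand{\ctIJ}{\mathcal{T}_{\Idx\times\Jdx}}
\newcommand{\ctJK}{\mathcal{T}_{\Jdx\times\Kdx}}
\newcommand{\ctIK}{\mathcal{T}_{\Idx\times\Kdx}}
\newcommand{\Seg}{\mathcal{S}}
\newcommand{\Blk}{\mathcal{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ord}{\mathcal{O}}
\DeclareMathOperator{\chil}{chil}
\DeclareMathOperator{\height}{height}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
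\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Multiplying $\mathcal{H}^2$-matrices with block-relative accuracy
  and nearly optimal ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B\"orm has shown that the product of two $\mathcal{H}^2$-matrices of
dimension $n$ and rank $k$ can be approximated with adaptive cluster bases
in $\Ord(nk^2)$ operations, and with a relative error bound for every
block in $\Ord(nk^2\log n)$ operations.
Neither algorithm guarantees ranks close to the smallest possible ones.

Let $\kappa(\epsilon)$ be the smallest rank of an $\mathcal{H}^2$-matrix
that approximates every admissible block of the product with relative
spectral error $\epsilon$.
We present deterministic algorithms that reach this accuracy with ranks
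bounded in terms of $\kappa$, under the usual assumptions on leaf sizes
and on the sparsity and compatibility of the block trees.

Fix $\eta\in(0,1]$.
For cluster trees of logarithmic depth, $\Ord(nk^2)$ operations give a rank
of at most $2(1+\eta)\,\kappa(\epsilon/(C\log^2 n))$.
For balanced cluster trees, $\Ord(nk^2)$ operations give a rank of at most
$(1+\eta)\log^*(n)\,\kappa(\eta\epsilon/20)$, and $\log^* n$ can be
replaced by any smaller positive integer $c$ if the work is multiplied by
the square of the $c$-fold iterated logarithm of $n$.
The analysis assumes exact arithmetic.
\end{abstract}

% ============================================================
\section{Introduction}

Hierarchical matrices \cite{HA99,GRHA03} split a dense matrix into blocks
of low rank.
$\mathcal{H}^2$-matrices \cite{HAKHSA00,BOHA02,BO10} express all of these
blocks in two nested \emph{cluster bases}, which reduces the storage for
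dimension $n$ and rank $k$ to $\Ord(nk)$.
Inverses, factorizations and matrix functions are computed from long
sequences of products $G=XY$, and the rank of each product determines the
cost of the next one.
A multiplication algorithm should therefore be fast, be accurate, and keep
the ranks small.

If the bases of the result are prescribed, the product can be projected
into them in linear complexity \cite{BO06}.
Adaptive bases can be obtained by local low-rank updates at the price of a
logarithmic factor \cite{BORE14}.
Ma and Jiao \cite{MAJI19} change the bases during the multiplication and
report linear complexity.
The starting point of this article is B\"orm's algorithm \cite{BO23}, which
takes $\Ord(nk^2)$ operations.
Its first phase controls the error relative to the norms of blocks of $X$
and $Y$, which may be much larger than the norm of the corresponding block
of $G$.
His later algorithm \cite{BO24} takes $\Ord(nk^2\log n)$ operations and
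returns a matrix $Z$ with the \emph{block-relative} accuracy
\begin{equation}\label{eq:goal}
  \|G_b-Z_b\|_2\leq\epsilon\|G_b\|_2
  \qquad\text{for all admissible blocks } b.
\end{equation}

Neither result compares the rank of $Z$ with the smallest rank
$\kappa(\epsilon)$ for which (\ref{eq:goal}) can hold.
For hierarchical matrices, the blocks are independent and can be
approximated optimally one at a time \cite{DOHAMU19}.
In an $\mathcal{H}^2$-matrix, blocks on all levels compete for the basis
vectors of each leaf cluster, and every block has to distribute its error
among many clusters.
The standard strategy \cite[Chapter~6.8]{BO10} fixes this distribution in
advance.
Example~\ref{ex:fixed} shows that such a strategy can produce a rank
proportional to $k$ even though rank one suffices for the much higher
accuracy $\Ord(\epsilon\sqrt{k/n})$.
Quasi-optimality results for nested bases have been proven by Amsel et al.\
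\cite{AM25} for hierarchically semi-separable matrices and by Yesypenko
\cite{YE26} for $\mathcal{H}^2$-matrices.
They bound the Frobenius error of the entire matrix at a prescribed rank,
up to a factor of the order of the square root of the depth, and do not
provide relative bounds for individual blocks.

In this article, we obtain (\ref{eq:goal}) together with bounds for the
rank in terms of $\kappa$, which the algorithms do not need to know.
We use the conditions on leaf sizes and block trees that underlie
\cite{BO23}, cf.\ Assumption~\ref{as:trees}.
Theorem~\ref{th:main} gives the following combinations for any fixed
$\eta\in(0,1]$.
\begin{center}
\begin{tabular}{l|l|l}
  Cluster trees & Operations & Rank at most\\
  \hline
  $L$ levels & $\Ord(nk^2L\log n)$
    & $(1+\eta)\,\kappa(\eta\epsilon/20)$\\
  $L$ levels & $\Ord(nk^2)$
    & $2(1+\eta)\,\kappa\bigl(\epsilon/(CL^{3/2}\log^{1/2}n)\bigr)$\\
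  balanced & $\Ord(nk^2(\log^{(c)}n)^2)$
    & $c(1+\eta)\,\kappa(\eta\epsilon/20)$\\
  balanced & $\Ord(nk^2)$
    & $\log^*(n)(1+\eta)\,\kappa(\eta\epsilon/20)$\\
  balanced & $\Ord(nk^2)$
    & $c(1+\eta)\,\kappa\bigl(\epsilon/(C(\log^{(c-1)}n)^C)\bigr)$
\end{tabular}
\end{center}
Here $\log^{(c)}$ is the $c$-fold iterated logarithm, $\log^*n$ is the
number of iterations needed to reach one, and $c\leq\log^*n$ is arbitrary.
The new part of these statements is the last column.
The accuracy (\ref{eq:goal}) alone can be reached in $\Ord(nk^2)$
operations, with a large constant, by applying the second phase of
\cite{BO23} to the exact product from \cite[Chapter~7.8]{BO10}.

Our construction replaces cluster bases by a convex set of \emph{relaxed}
bases, finds a relaxed basis that is accurate for all blocks at once, and
rounds it with a loss that does not depend on the depth of the tree.
It draws on several known ideas.
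Relaxing projections in order to meet several error constraints is
familiar from fair principal component analysis \cite{SA18}.
The rounding step counts ranks by an inertia argument in the spirit of the
Hankel-norm approximation of Dewilde and van der Veen \cite{DEVE93}.
Weighted sums of errors are handled by the shrinkage step of the Frequent
Directions algorithm \cite{LI13,GH16}: Lemma~\ref{le:mean} carries its
analysis along the cluster tree, and we claim no novelty for this step.
The weights are chosen by the matrix multiplicative weights method
\cite{ARKA16}, and outliers are removed by shorted operators
\cite{ANTR75}.
Finally, the tree is cut into layers of iterated logarithmic height, a
device known from data structures for range queries \cite{YA82}.

The results are theoretical.
The constants in the operation counts are large, and we report no
numerical experiments.

% ============================================================
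\section{\texorpdfstring{$\mathcal{H}^2$-matrices}{H2-matrices}}

We use the notation of \cite{BO10,BO23}.
A matrix $Q$ is \emph{isometric} if $Q^*Q=I$, and $A\preceq B$ means that
$B-A$ is positive semidefinite.
Matrices without rows or columns are allowed.

\begin{definition}[Cluster tree]
A \emph{cluster tree} $\ctI$ for a finite set $\Idx$ is a rooted tree whose
nodes $t$, the \emph{clusters}, carry non-empty sets
$\hat t\subseteq\Idx$.
The root carries $\Idx$, and the sets of the children $\chil(t)$ of a
non-leaf cluster $t$ partition $\hat t$.
\end{definition}

Every cluster counts as its own ancestor and descendant.
The parent of $t$ is $t^+$, and $\height(t)$ is the largest distance from
$t$ to one of its descendants.
We let $\chil^+(t):=\{t\}$ for leaves and $\chil^+(t):=\chil(t)$ otherwise.

\begin{definition}[Block tree]
The \emph{complete block tree} for $\ctI$ and $\ctJ$ has the pair of their
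roots as its root, and a node $(t,s)$ has the children
$\chil^+(t)\times\chil^+(s)$ unless both $t$ and $s$ are leaves.
A \emph{block tree} $\ctIJ$ is a subtree with the same root in which every
node, called a \emph{block}, keeps all or none of its children.
Its leaves are marked as \emph{admissible} or \emph{inadmissible}, and
inadmissible leaves consist of two leaf clusters.
\end{definition}

For $b=(t,s)$ we write $G_b:=G|_{\hat t\times\hat s}$.
The restriction of a matrix $V$ to the rows in $\hat t$ is $V|_{\hat t}$.

\begin{definition}[Cluster basis]
A \emph{cluster basis} is a family of matrices
$V_t\in\bbbr^{\hat t\times k_t}$, $t\in\ctI$, with \emph{transfer matrices}
$E_{t'}$ such that $V_t|_{\hat t'}=V_{t'}E_{t'}$ for all $t'\in\chil(t)$.
Its \emph{rank} is $\max_t k_t$.
It is \emph{isometric} if all $V_t$ are.
\end{definition}

\begin{definition}[$\mathcal{H}^2$-matrix]
A matrix $G\in\bbbr^{\Idx\times\Jdx}$ is an \emph{$\mathcal{H}^2$-matrix of
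rank at most $k$} for $\ctIJ$ if there are cluster bases $V$ and $W$ of
rank at most $k$ and \emph{coupling matrices} $S_b$ with
$G_b=V_tS_bW_s^*$ for all admissible leaves $b=(t,s)$.
\end{definition}

Such a matrix is stored by its leaf bases, transfer matrices, coupling
matrices and inadmissible leaf blocks.

\begin{definition}[Optimal rank]
Given a matrix $G$, a block tree and $\delta>0$, we denote by
$\kappa(\delta)$ the smallest number such that an $\mathcal{H}^2$-matrix
$Z^\circ$ of rank at most $\kappa(\delta)$ satisfies
$\|G_b-Z^\circ_b\|_2\leq\delta\|G_b\|_2$ for all admissible leaves $b$.
\end{definition}

The function $\kappa$ is non-increasing.
The following example explains why we cannot get close to it by
distributing the error without looking at the matrix.

\begin{example}[Tolerances fixed in advance]
\label{ex:fixed}
Let $\epsilon\in(0,1)$, and let $b=(t,r)$ be an admissible leaf such that
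$t$ has $m\geq4$ leaf descendants $v$.
Consider a method that chooses numbers $\epsilon_v$ with
$\sum_v\epsilon_v^2\leq\epsilon^2$ independently of $G$ and constructs
isometric leaf bases $Q_v$ with
\[
  \|(I-Q_vQ_v^*)G|_{\hat v\times\hat r}\|_2\leq\epsilon_v\|G_b\|_2 .
\]
There is a leaf $v$ with $\epsilon_v\leq\epsilon/\sqrt m$.
Let $k':=\min\{k,\#\hat v,\#\hat r\}-1$, let $G$ vanish outside of $b$, and
let
\[
  G_b:=xy^*+\frac{2\epsilon}{\sqrt m}\,U_1U_2^*,
\]
where $(x\ U_1)$ and $(y\ U_2)$ are isometric with $k'+1$ columns, $U_1$ is
supported in $\hat v$, and $x$ vanishes in $\hat v$.
Then $G$ is an $\mathcal{H}^2$-matrix of rank at most $k$ with
$\|G_b\|_2=1$ and $\kappa(2\epsilon/\sqrt m)=1$.
But $G|_{\hat v\times\hat r}$ has $k'$ singular values larger than
$\epsilon_v$, so the method returns a rank of at least $k'$, e.g., for the
product of $G$ and the identity.
For standard trees, $k'$ is of the order of $k$, and $m$ can be of the
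order of $n/k$.
\end{example}

We count operations in exact real arithmetic.
As in \cite{BO23}, a singular value or symmetric eigenvalue decomposition
of a matrix of dimension $m$ is counted as $\Ord(m^3)$ operations.
Scalar roots, logarithms and exponentials count as one operation.

We need two standard procedures \cite[Chapters~5.3 and~5.4]{BO10}.
Both take $\Ord(k^3)$ operations per cluster if ranks and leaf sizes are
$\Ord(k)$ and the number of children is bounded.
\emph{Orthogonalization} uses thin QR factorizations from the leaves to the
root to write a cluster basis as $V_t=Q_tR_t$ with an isometric cluster
basis $Q$ of no larger rank.
\emph{Cluster basis products} are computed by the recursion
$W_t^*V_t=\sum_{t'\in\chil(t)}F_{t'}^*(W_{t'}^*V_{t'})E_{t'}$, where
$F_{t'}$ are the transfer matrices of $W$.

% ============================================================
\section{Exact products and induced bases}

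Let $X$ and $Y$ be $\mathcal{H}^2$-matrices of rank at most $k$ for block
trees $\ctIJ$ and $\ctJK$, and let $n:=\max\{\#\Idx,\#\Jdx,\#\Kdx\}$.
Their bases, transfer and coupling matrices carry the subscripts $X$ and
$Y$.
A block tree $\ctIK$ is prescribed for $G:=XY$, and from now on $\kappa$
refers to $G$ and this tree.

\begin{definition}[Product triple]
The triple of the roots of $\ctI$, $\ctJ$ and $\ctK$ is a \emph{product
triple}.
A product triple $(t,s,r)$ is \emph{terminal} if $(t,s)$ is a leaf of
$\ctIJ$ or $(s,r)$ is a leaf of $\ctJK$.
Otherwise, all elements of $\chil^+(t)\times\chil^+(s)\times\chil^+(r)$ are
product triples.
\end{definition}

By induction, a product triple satisfies $(t,s)\in\ctIJ$ and
$(s,r)\in\ctJK$, and $(t,r)$ belongs to the complete block tree for $\ctI$
and $\ctK$.
The matrix $G$ is the sum of the products
$X|_{\hat t\times\hat s}Y|_{\hat s\times\hat r}$, extended by zero, over
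all terminal triples.

\begin{assumption}[Trees]
\label{as:trees}
There are constants $c_{\mathrm{lf}},C_{\mathrm{lf}},C_{\mathrm{ch}},
C_{\mathrm{sp}},d>0$ such that
\begin{itemize}
  \item every leaf cluster $t$ satisfies
    $c_{\mathrm{lf}}k\leq\#\hat t\leq C_{\mathrm{lf}}k$, and every other
    cluster has between two and $C_{\mathrm{ch}}$ children,
  \item in each of the three block trees, a cluster is the row cluster of
    at most $C_{\mathrm{sp}}$ blocks and the column cluster of at most
    $C_{\mathrm{sp}}$ blocks,
  \item for every product triple $(t,s,r)$, the pair $(t,r)$ belongs to
    $\ctIK$ or lies at most $d$ levels below one of its leaves.
\end{itemize}
\end{assumption}

These correspond to the three conditions in the complexity analysis of
\cite{BO23}, with the bounds for the number of children, for the columns
and for the factors made explicit.
They imply that there are $\Ord(n/k)$ clusters, blocks and product triples,
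so $\Ord(k^3)$ operations for each of them add up to $\Ord(nk^2)$.

The next lemma is essentially known \cite[Chapter~7.8]{BO10}.
We include a proof since we need it for the prescribed block tree.

\begin{lemma}[Exact product]
\label{le:exact}
Under Assumption~\ref{as:trees}, $G$ is an $\mathcal{H}^2$-matrix for
$\ctIK$ with isometric cluster bases of rank at most $K=\Ord(k)$.
This representation can be computed in $\Ord(nk^2)$ operations.
\end{lemma}
\begin{proof}
We replace the leaf bases of $X$ and $Y$ by identity matrices and absorb
the old ones into the transfer and coupling matrices.
The ranks remain $\Ord(k)$, and now inadmissible leaves have coupling
matrices, too.

The \emph{induced} row basis is $V'_t:=I$ for leaves $t$.
For other clusters, $V'_t$ consists of the columns of $V_{X,t}$ and of
$X|_{\hat t\times\hat s}V_{Y,s}$ for all non-leaf blocks $(t,s)\in\ctIJ$.
There are matrices $C_t$ and $C_{ts}$ with
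\[
  V_{X,t}=V'_tC_t,\qquad
  X|_{\hat t\times\hat s}V_{Y,s}=V'_tC_{ts}
  \qquad\text{for all } t\in\ctI,\ (t,s)\in\ctIJ .
\]
Indeed, $C_t$ selects columns.
If $(t,s)$ is a leaf, we take $C_{ts}=C_tS_{X,ts}W_{X,s}^*V_{Y,s}$.
If neither $(t,s)$ nor $t$ is a leaf, $C_{ts}$ selects columns.
If $t$ is a leaf and $(t,s)$ is not, we take
$C_{ts}=\sum_{s'\in\chil(s)}C_{ts'}E_{Y,s'}$.
For $t'\in\chil(t)$ and a non-leaf block $(t,s)$, we have
\[
  V_{X,t}|_{\hat t'}=V'_{t'}C_{t'}E_{X,t'},\qquad
  (X|_{\hat t\times\hat s}V_{Y,s})|_{\hat t'}
  =V'_{t'}\sum_{s'\in\chil^+(s)}C_{t's'}E_{Y,s'},
\]
where $E_{Y,s'}$ is read as $I$ if $s'=s$.
Hence $V'$ is a cluster basis of rank $\Ord(k)$.
The same construction for $Y^*X^*$ gives a cluster basis $W'$ with
$W_{Y,r}=W'_rD_r$ and $Y|_{\hat s\times\hat r}^*W_{X,s}=W'_rD_{sr}$.
A terminal triple contributes
\[
  X|_{\hat t\times\hat s}Y|_{\hat s\times\hat r}
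  =\begin{cases}
    V'_t\,C_{ts}S_{Y,sr}D_r^*\,(W'_r)^* &\text{if $(s,r)$ is a leaf},\\
    V'_t\,C_tS_{X,ts}D_{sr}^*\,(W'_r)^* &\text{otherwise}.
  \end{cases}
\]

Let $V''_t$ consist of the columns of $V'_v$, extended by zero, for all
descendants $v$ at most $d$ levels below $t$.
This is a cluster basis of rank $\Ord(k)$, since for $v\neq t$ the
restriction of such a column to a child $t'$ is zero or a column of
$V''_{t'}$.
Define $W''$ in the same way.
By the third condition, each contribution can be written as
$V''_tS(W''_r)^*$, extended by zero, with a block $(t,r)\in\ctIK$.
We add up the matrices $S$ for each block, and then use the transfer
matrices to pass them from the root of $\ctIK$ down to its leaves.
Finally, we evaluate the inadmissible leaves and orthogonalize both bases.
All steps take $\Ord(k^3)$ operations per cluster, block or triple.
\end{proof}

From now on, $V_t\in\bbbr^{\hat t\times K_t}$, $E_t$, $W_r$ and $S_b$
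denote the matrices of this representation of $G$.
It remains to reduce the rank from $K$ to about $\kappa$.

% ============================================================
\section{Relaxed cluster bases}

We describe the construction of the row basis.
The column basis is the row basis of $G^*$.
We fix $\eta\in(0,1]$ and $\delta\in(0,1)$ and let
\[
  \kappa:=\kappa(\delta),\qquad
  \alpha:=\eta/7,\qquad
  g:=1+1/\alpha\leq8/\eta .
\]
Blocks with $G_b=0$ can be ignored.
If all admissible blocks vanish, empty bases suffice, so we may assume
$1\leq\kappa\leq K$.
Let $V^\circ$ be the row basis of an optimal approximation $Z^\circ$, and
let $P^\circ_t$ be the orthogonal projection onto the range of
$V^\circ_t$.
The objects $\kappa$, $V^\circ$ and $P_t^\circ$ appear only in the
analysis.

\paragraph*{Normalized blocks.}
For an admissible leaf $b=(t,r)$, let $\Sigma_b$ be the diagonal matrix of
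the $m_b$ singular values of $S_b$ that exceed $\delta\|S_b\|_2$, let $U_b$
contain the corresponding left singular vectors, and let
\[
  A_b:=\frac{U_b\Sigma_b}{\delta\|S_b\|_2}\in\bbbr^{K_t\times m_b}.
\]
The matrices $G_b$ and $S_b$ have the same non-zero singular values, and
\[
  V_tA_bA_b^*V_t^*
  \preceq\frac{G_bG_b^*}{\delta^2\|G_b\|_2^2}
  \preceq V_tA_bA_b^*V_t^*+I .
\]
Since $\rank Z^\circ_b\leq\kappa$ and
$(I-P^\circ_t)G_b=(I-P^\circ_t)(G_b-Z^\circ_b)$, we obtain
\begin{equation}\label{eq:normalized}
  m_b\leq\kappa,\qquad \|A_b\|_2=1/\delta,\qquad
  \|(I-P^\circ_t)V_tA_b\|_2\leq1,
\end{equation}
while every orthogonal projection $P$ satisfies
\begin{equation}\label{eq:back}
  \|(I-P)G_b\|_2^2
  \leq\delta^2\|G_b\|_2^2\bigl(\|(I-P)V_tA_b\|_2^2+1\bigr).
\end{equation}
Our task is therefore to approximate all matrices $V_tA_b$ with a bounded
absolute error.
We do this separately on parts of the cluster tree.

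\begin{definition}[Segment]
A \emph{segment} is a connected subtree $\Seg$ of $\ctI$ in which every
cluster keeps all or none of its children, together with a set $\Blk$ of
admissible leaves $b=(t,r)$ with $t\in\Seg$ and $G_b\neq0$.
For $v\in\Seg$ we let
\[
  \Blk_v:=\{(t,r)\in\Blk\ :\ t\text{ is an ancestor of }v\},\qquad
  \beta:=\max_{v\in\Seg}\#\Blk_v .
\]
\end{definition}

In this section and the next, we fix a segment, and ``root'', ``leaf'',
``child'', ``descendant'' and ``cluster basis'' refer to $\Seg$.
We assume $\Blk\neq\emptyset$, since otherwise the empty basis suffices.
For $b=(t,r)\in\Blk$ we let $A_{b,t}:=A_b$ and $A_{b,v'}:=E_{v'}A_{b,v}$
for $v'\in\chil(v)$, so that $(V_tA_b)|_{\hat v}=V_vA_{b,v}$ holds for all
descendants $v$ of $t$.

\paragraph*{Sweeps.}
All of our constructions follow the pattern of \cite[Chapter~6]{BO10}.
A \emph{sweep} proceeds from the leaves to the root.
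In a cluster $v$, it forms
\[
  \widehat R_v:=I\quad\text{if $v$ is a leaf},\qquad
  \widehat R_v:=\begin{pmatrix}R_{v_1}E_{v_1}\\\vdots\\
                  R_{v_m}E_{v_m}\end{pmatrix}
  \quad\text{if }\chil(v)=\{v_1,\ldots,v_m\},
\]
chooses a matrix $\widehat Q_v$ with $\|\widehat Q_v\|_2\leq1$, and sets
$R_v:=\widehat Q_v^*\widehat R_v$.
Since $V$ is isometric, non-leaf clusters satisfy
$\sum_{v'\in\chil(v)}E_{v'}^*E_{v'}=I$.
For all $v\in\Seg$ this implies
\begin{equation}\label{eq:recursion}
  I-\widehat R_v^*\widehat R_v
  =\sum_{v'\in\chil(v)}E_{v'}^*(I-R_{v'}^*R_{v'})E_{v'},\qquad
  I-R_v^*R_v=I-\widehat R_v^*\widehat R_v+\Delta_v
\end{equation}
with $\Delta_v:=\widehat R_v^*(I-\widehat Q_v\widehat Q_v^*)\widehat R_v
\succeq0$.
By induction we find $\|R_v\|_2\leq\|\widehat R_v\|_2\leq1$ and
\begin{equation}\label{eq:telescope}
  A_b^*(I-R_t^*R_t)A_b=\sum_{v\,:\,b\in\Blk_v}A_{b,v}^*\Delta_vA_{b,v}
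  \qquad\text{for all }b=(t,r)\in\Blk .
\end{equation}
We call a sweep \emph{isometric} if all $\widehat Q_v$ are isometric.
In this case, $Q_v:=V_v\widehat Q_v$ for leaves and
$Q_v:=\diag(Q_{v_1},\ldots,Q_{v_m})\widehat Q_v$ for other clusters defines
an isometric cluster basis with $Q_v^*V_v=R_v$, so that
\begin{equation}\label{eq:gramian}
  I-R_v^*R_v=V_v^*(I-Q_vQ_v^*)V_v .
\end{equation}

The matrices (\ref{eq:gramian}) determine the errors of all blocks.
We obtain a convex set by keeping only the inequalities that they satisfy.

\begin{definition}[Relaxed basis]
A \emph{relaxed basis} is a family $\Gamma=(\Gamma_v)_{v\in\Seg}$ of
symmetric matrices $\Gamma_v\in\bbbr^{K_v\times K_v}$ with
\begin{equation}\label{eq:relaxed}
  0\preceq\Gamma_v\preceq I,\qquad
  \Gamma_v\succeq\sum_{v'\in\chil(v)}E_{v'}^*\Gamma_{v'}E_{v'}
  \qquad\text{for all }v\in\Seg .
\end{equation}
Its \emph{fractional rank} in $v$ is $\rho_v(\Gamma):=\tr(I-\Gamma_v)$, and
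its \emph{error matrix} for $b=(t,r)\in\Blk$ is
$\Err_b(\Gamma):=A_b^*\Gamma_tA_b$.
\end{definition}

By (\ref{eq:recursion}), every sweep yields the relaxed basis
$\Gamma_v=I-R_v^*R_v$.
Averages of relaxed bases are relaxed bases, and their fractional ranks and
error matrices are the corresponding averages.
We now show that the relaxation loses only constant factors, whatever the
depth of $\Seg$.
The idea is to treat $g\Gamma_v$ as a budget and to truncate in the metric
given by the part of the budget that the children have not used.

\begin{lemma}[Rounding]
\label{le:round}
Given a relaxed basis $\Gamma$, an isometric sweep with $\Ord(K^3)$
operations per cluster yields a cluster basis $Q$ such that $Q_v$ has at
most $\min\{K,(1+\alpha)\rho_v(\Gamma)\}$ columns and
\[
  \|(I-Q_tQ_t^*)V_tA_b\|_2^2\leq g\|\Err_b(\Gamma)\|_2+1
  \qquad\text{for all }b=(t,r)\in\Blk .
\]
\end{lemma}
\begin{proof}
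Let $\Theta_v:=g\Gamma_v+\zeta_vI$ with
$\zeta_v:=\delta^2(1-2^{-\height(v)-1})$.
The numbers $\zeta_v$ lie in $(0,\delta^2)$ and increase strictly from a
child to its parent, so (\ref{eq:relaxed}) implies that
$\Theta_v-\sum_{v'\in\chil(v)}E_{v'}^*\Theta_{v'}E_{v'}$ is positive
definite.

We maintain the invariant $I-R_v^*R_v\preceq\Theta_v$.
If it holds for the children of $v$, then
\[
  B_v:=\Theta_v-(I-\widehat R_v^*\widehat R_v)
\]
is positive definite by (\ref{eq:recursion}).
Let the columns of $\widehat Q_v$ be the left singular vectors of
$\widehat R_vB_v^{-1/2}$ for the singular values larger than one.
Then
$\|(I-\widehat Q_v\widehat Q_v^*)\widehat R_vB_v^{-1/2}\|_2\leq1$, i.e.,
$\Delta_v\preceq B_v$, and (\ref{eq:recursion}) gives the invariant for
$v$.
The error bound follows from the invariant, (\ref{eq:gramian}) and
$\zeta_t\|A_b\|_2^2\leq1$.

The number of columns of $\widehat Q_v$ is the number of positive
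eigenvalues of the matrix
$B_v^{-1/2}\widehat R_v^*\widehat R_vB_v^{-1/2}-I$.
By Sylvester's law of inertia, this is the number of positive eigenvalues
of
\[
  \widehat R_v^*\widehat R_v-B_v=I-\Theta_v\preceq I-g\Gamma_v .
\]
In particular, it does not depend on the choices made for the descendants.
It is at most the number of eigenvalues of $I-\Gamma_v\succeq0$ that exceed
$1-1/g=1/(1+\alpha)$, and therefore at most $K$ and at most
$(1+\alpha)\rho_v(\Gamma)$.
\end{proof}

We also need to be able to remove the error in a few given directions.

\begin{lemma}[Exact directions]
\label{le:directions}
Given a relaxed basis $\Gamma$ and orthogonal projections
$P_b\in\bbbr^{m_b\times m_b}$ for $b\in\Blk$, we can compute a relaxed
basis $\Gamma'$ with
\[
  \Err_b(\Gamma')\preceq(I-P_b)\Err_b(\Gamma)(I-P_b),\qquad
  \rho_v(\Gamma')\leq\rho_v(\Gamma)+\sum_{b\in\Blk_v}\rank P_b
\]
for all $b\in\Blk$ and $v\in\Seg$ in $\Ord(K^3)$ operations per cluster.
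\end{lemma}
\begin{proof}
Let $\mathcal{U}_v:=\sum_{b\in\Blk_v}\range(A_{b,v}P_b)
\subseteq\bbbr^{K_v}$.
This space is the sum of $E_v\mathcal{U}_{v^+}$, which is omitted in the
root, and at most $C_{\mathrm{sp}}$ further ranges.
Orthonormal bases for these spaces can therefore be computed from the root
to the leaves at the stated cost.
Let $N_v$ be the orthogonal projection onto
$\Gamma_v^{1/2}\mathcal{U}_v$, and let
$\Gamma'_v:=\Gamma_v^{1/2}(I-N_v)\Gamma_v^{1/2}$.
Then
\begin{equation}\label{eq:short}
  x^*\Gamma'_vx=\min_{y\in\mathcal{U}_v}(x-y)^*\Gamma_v(x-y)
  \qquad\text{for all }x\in\bbbr^{K_v}.
\end{equation}
We have $0\preceq\Gamma'_v\preceq\Gamma_v$ and
$\tr(\Gamma_v-\Gamma'_v)=\tr(N_v\Gamma_v)\leq\dim\mathcal{U}_v$, which
proves the bound for the fractional rank.
If $y$ attains the minimum in (\ref{eq:short}), then
$E_{v'}y\in\mathcal{U}_{v'}$ for all children $v'$, and
\[
  x^*\Gamma'_vx
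  \geq\sum_{v'\in\chil(v)}(E_{v'}x-E_{v'}y)^*\Gamma_{v'}(E_{v'}x-E_{v'}y)
  \geq\sum_{v'\in\chil(v)}x^*E_{v'}^*\Gamma'_{v'}E_{v'}x .
\]
Hence $\Gamma'$ is a relaxed basis.
For the error matrix of $b=(t,r)$, use $v=t$, $x=A_bz$ and $y=A_bP_bz$ in
(\ref{eq:short}).
\end{proof}

% ============================================================
\section{Error control}

Given positive semidefinite \emph{weights}
$\Lambda_b\in\bbbr^{m_b\times m_b}$, we place the weighted blocks and their
reference approximations side by side:
\[
  H_v:=\Bigl(A_{b,v}\Lambda_b^{1/2}\Bigr)_{b\in\Blk_v},\qquad
  H^\circ_v:=\Bigl((P^\circ_tV_tA_b\Lambda_b^{1/2})|_{\hat v}
             \Bigr)_{b=(t,r)\in\Blk_v}.
\]
Since $V^\circ$ is nested, the columns of $H^\circ_v$ lie in the range of
$V^\circ_v$, and $\rank H^\circ_v\leq\kappa$.
The algorithms need only the small matrices
\begin{equation}\label{eq:weights}
  M_v:=H_vH_v^*=E_vM_{v^+}E_v^*+\sum_{b=(v,r)\in\Blk}A_b\Lambda_bA_b^*,
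\end{equation}
where the first term is omitted in the root.
They are the Gram matrices of the total weights of
\cite[Chapter~6.6]{BO10} and take $\Ord(K^3)$ operations per cluster.

For small segments, ordinary truncation is sufficient.

\begin{lemma}[Plain truncation]
\label{le:plain}
An isometric sweep with $\Ord(K^3)$ operations per cluster yields a cluster
basis $Q$ of rank at most $\kappa$ with
$\|(I-Q_tQ_t^*)V_tA_b\|_2^2\leq\beta\,\#\Seg$ for all $b=(t,r)\in\Blk$.
\end{lemma}
\begin{proof}
Let $\Lambda_b:=I$, and let $\widehat Q_v$ consist of orthonormal
eigenvectors of $\widehat R_vM_v\widehat R_v^*$ for the eigenvalues larger
than $\beta$.
By (\ref{eq:normalized}), we have
$\|V_vH_v-H^\circ_v\|_2^2\leq\#\Blk_v\leq\beta$.
Hence $H_v$, and with it $\widehat R_vH_v$, has at most $\kappa$ singular
values larger than $\sqrt\beta$.
This bounds the rank.
By construction, $H_v^*\Delta_vH_v\preceq\beta I$, so every term in
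(\ref{eq:telescope}) has a norm of at most $\beta$.
\end{proof}

For large segments, we first control a weighted mean of the errors and then
adapt the weights.
The first step uses the shrinkage of \cite{LI13,GH16}.

\begin{lemma}[Mean error]
\label{le:mean}
Given weights $\Lambda_b$, and without knowing $\kappa$, we can compute a
relaxed basis $\Gamma$ with $\rho_v(\Gamma)\leq(1+\alpha)^2\kappa$ for all
$v\in\Seg$ and
\begin{equation}\label{eq:mean}
  \sum_{b\in\Blk}\tr(\Lambda_b\Err_b(\Gamma))
  \leq g\sum_{b\in\Blk}\tr\Lambda_b
\end{equation}
in $\Ord(K^3/\alpha)$ operations per cluster.
\end{lemma}
\begin{proof}
We define a sweep for a real parameter $p\geq1$.
Let $\sigma_1\geq\sigma_2\geq\ldots$ be the eigenvalues of
$\widehat R_vM_v\widehat R_v^*$, continued by zeros, with orthonormal
eigenvectors $u_i$, and let $\theta_v:=\sigma_{\lceil p\rceil}$.
The columns of $\widehat Q_v$ are the vectors
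$(1-\theta_v/\sigma_i)^{1/2}u_i$ for all $i$ with $\sigma_i>\theta_v$.
The matrix $R_v$ has fewer than $p$ rows and a norm of at most one, so
$\Gamma_v:=I-R_v^*R_v$ satisfies $\rho_v(\Gamma)<p$.

The singular value decomposition of $\widehat R_vH_v$ shows that the
non-zero eigenvalues of $J_v:=H_v^*\Delta_vH_v$ are the non-zero numbers
among $\min\{\sigma_i,\theta_v\}$.
With (\ref{eq:telescope}) we obtain
\begin{equation}\label{eq:shrink}
  0\preceq J_v\preceq\theta_vI,\qquad \tr J_v\geq p\theta_v,\qquad
  \sum_{v\in\Seg}\tr J_v=\sum_{b\in\Blk}\tr(\Lambda_b\Err_b(\Gamma)).
\end{equation}
Let $\Pi_v$ be the orthogonal projection onto the null space of
$H^\circ_v$, and let
\[
  \widehat\varphi_v:=\|\widehat R_vH_v\Pi_v\|_F^2,\qquad
  \varphi_v:=\|R_vH_v\Pi_v\|_F^2 .
\]
These are the sums of the squared distances of the rows of
$\widehat R_vH_v$ and $R_vH_v$ from the row space of $H^\circ_v$.
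Since $I-\Pi_v$ has a rank of at most $\kappa$, (\ref{eq:shrink}) yields
\begin{equation}\label{eq:decrease}
  \widehat\varphi_v-\varphi_v=\tr(J_v\Pi_v)
  \geq\tr J_v-\kappa\theta_v\geq(1-\kappa/p)\tr J_v .
\end{equation}

\emph{Leaf clusters.}
Here $\widehat R_v=I$, so
$\widehat\varphi_v=\|(V_vH_v-H^\circ_v)\Pi_v\|_F^2
\leq\|V_vH_v-H^\circ_v\|_F^2$.
The leaves below a cluster $t$ partition $\hat t$, and
(\ref{eq:normalized}) gives
\[
  \sum_{v\text{ leaf}}\widehat\varphi_v
  \leq\sum_{b=(t,r)\in\Blk}\|(I-P^\circ_t)V_tA_b\Lambda_b^{1/2}\|_F^2
  \leq\sum_{b\in\Blk}\tr\Lambda_b .
\]

\emph{Non-leaf clusters.}
Let $v'\in\chil(v)$.
Deleting the columns that belong to $\Blk_{v'}\setminus\Blk_v$ turns
$R_{v'}H_{v'}$ into $R_{v'}E_{v'}H_v$ and $H^\circ_{v'}$ into
$H^\circ_v|_{\hat v'}$.
This operation does not increase distances, and it maps the row space of
$H^\circ_{v'}$ into that of $H^\circ_v$.
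The rows of the matrices $R_{v'}E_{v'}H_v$ are the rows of
$\widehat R_vH_v$, so
$\widehat\varphi_v\leq\sum_{v'\in\chil(v)}\varphi_{v'}$.

Summing (\ref{eq:decrease}) over all $v\in\Seg$ now gives
\[
  (1-\kappa/p)\sum_{v\in\Seg}\tr J_v
  \leq\sum_{v\text{ leaf}}\widehat\varphi_v
  \leq\sum_{b\in\Blk}\tr\Lambda_b .
\]
If $p\geq(1+\alpha)\kappa$, we have $1-\kappa/p\geq1/g$, and
(\ref{eq:mean}) holds.

We try $p=1,\ 1+\alpha,\ (1+\alpha)^2,\ldots$ until (\ref{eq:mean}) holds.
By (\ref{eq:shrink}), this can be checked from the computed eigenvalues.
The search ends with $p<(1+\alpha)^2\kappa\leq4K$.
The matrices $M_v$ and the eigenvalue decompositions in the leaves do not
depend on $p$ and are computed once.
In all other clusters, $\widehat R_v$ has $\Ord(p)$ rows, so one trial takes
$\Ord(pK^2)$ operations per cluster.
The values of $p$ add up to $\Ord(K/\alpha)$.
\end{proof}

The bound (\ref{eq:mean}) allows very large errors in blocks or directions
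of small weight.
We therefore repeat the construction, raise the weights where the error has
been large, and average the results.
The number of steps of such a method is proportional to the largest error
that can occur in one step, which may be $1/\delta^2$.
To avoid this, we use Lemma~\ref{le:directions} to remove all errors above
a threshold $w$.
This happens so rarely that the fractional rank hardly grows on average.
A second application at the end makes the number of steps independent of
$K$.
The algorithm is given in Figure~\ref{fi:segment}, with the parameters
\[
  w:=\frac{3g\beta}{\alpha},\qquad
  \tau:=\left\lceil\frac{w}{g}\ln\frac{\#\Blk}{\alpha}\right\rceil .
\]
For a symmetric matrix $A$, we write $\min\{A,w\}$ for the matrix obtained
by replacing all eigenvalues above $w$ by $w$, and $[A>w]$ for the
orthogonal projection onto the sum of the corresponding eigenspaces.

\begin{figure}[ht]
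  \begin{quotation}
    \begin{tabbing}
      \textbf{procedure} segment\_basis($\Seg$, $\Blk$);\\
      \textbf{begin}\\
      \quad\= \textbf{for} $i=1,\ldots,\tau$ \textbf{do begin}\\
      \> \quad\= \textbf{for} $b\in\Blk$ \textbf{do}
         $\Lambda_b^{(i)}\gets
          \exp\bigl(\frac1w\sum_{j<i}\Psi_b^{(j)}\bigr)$;\\
      \> \> Compute $\Gamma^{(i)}$ by Lemma~\ref{le:mean} with the weights
         $\Lambda_b^{(i)}$;\\
      \> \> \textbf{for} $b\in\Blk$ \textbf{do}
         $\Psi_b^{(i)}\gets\min\{\Err_b(\Gamma^{(i)}),w\}$,\quad
         $P_b^{(i)}\gets[\Err_b(\Gamma^{(i)})>w]$;\\
      \> \> Compute $\widetilde\Gamma^{(i)}$ by Lemma~\ref{le:directions}
         from $\Gamma^{(i)}$ and the projections $P_b^{(i)}$\\
      \> \textbf{end};\\
      \> $\overline\Gamma\gets\frac1\tau\sum_i\widetilde\Gamma^{(i)}$;\\
      \> \textbf{for} $b\in\Blk$ \textbf{do}
         $\overline\Psi_b\gets\frac1\tau\sum_i\Psi_b^{(i)}$,\quad
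         $\overline P_b\gets[\overline\Psi_b>3g]$;\\
      \> Compute $\Gamma$ by Lemma~\ref{le:directions} from
         $\overline\Gamma$ and the projections $\overline P_b$;\\
      \> Compute $Q$ by Lemma~\ref{le:round} from $\Gamma$\\
      \textbf{end}
    \end{tabbing}
  \end{quotation}
  \caption{Construction of a cluster basis that is accurate for all blocks
    of a segment}
  \label{fi:segment}
\end{figure}

\begin{theorem}[Simultaneous error control]
\label{th:segment}
The algorithm in Figure~\ref{fi:segment} yields an isometric cluster basis
$Q$ for $\Seg$ of rank at most $\min\{K,(1+\eta)\kappa\}$ with
\[
  \|(I-Q_tQ_t^*)V_tA_b\|_2^2\leq193/\eta^2
  \qquad\text{for all }b=(t,r)\in\Blk .
\]
For fixed $\eta$, it takes $\Ord(K^3\beta\log(2\#\Blk))$ operations per
cluster of $\Seg$.
\end{theorem}
\begin{proof}
Each of the $\tau$ steps takes $\Ord(K^3)$ operations per cluster, which
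gives the operation count.

We consider $\Phi_i:=\sum_b\tr\Lambda_b^{(i)}$ for $i=1,\ldots,\tau+1$,
where $\Lambda_b^{(\tau+1)}:=\exp(\tau\overline\Psi_b/w)$.
The Golden--Thompson inequality \cite[Section~IX.3]{BH97} states that
$\tr\exp(A+B)\leq\tr(\exp(A)\exp(B))$ for symmetric matrices $A$ and $B$.
We have $0\preceq\Psi_b^{(i)}\preceq wI$ and
$\Psi_b^{(i)}\preceq\Err_b(\Gamma^{(i)})$.
With $e^x\leq1+2x$ for $x\in[0,1]$ and (\ref{eq:mean}), we find
\[
  \Phi_{i+1}
  \leq\sum_{b\in\Blk}\tr\Bigl(\Lambda_b^{(i)}
       \bigl(I+\tfrac2w\Psi_b^{(i)}\bigr)\Bigr)
  \leq\Phi_i+\frac2w\sum_{b\in\Blk}
       \tr\bigl(\Lambda_b^{(i)}\Err_b(\Gamma^{(i)})\bigr)
  \leq\Bigl(1+\frac{2g}{w}\Bigr)\Phi_i .
\]
Since $\Phi_1=\sum_bm_b\leq\kappa\,\#\Blk$, this implies
$\Phi_{\tau+1}\leq\kappa\,\#\Blk\,e^{2g\tau/w}$.
Every eigenvalue of a matrix $\overline\Psi_b$ above $3g$ contributes at
least $e^{3g\tau/w}$ to $\Phi_{\tau+1}$, so
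\begin{equation}\label{eq:outliers}
  \sum_{b\in\Blk}\rank\overline P_b
  \leq\kappa\,\#\Blk\,e^{-g\tau/w}\leq\alpha\kappa .
\end{equation}

We next bound the rank.
By definition, $\rank P_b^{(i)}\leq\tr(\Psi_b^{(i)})/w$.
Due to $\overline\Psi_b\preceq wI$ and $m_b\leq\kappa$, we also have
$\tr\overline\Psi_b\leq3g\kappa+w\rank\overline P_b$.
Lemmas~\ref{le:mean} and~\ref{le:directions} and (\ref{eq:outliers}) give
\[
  \rho_v(\overline\Gamma)
  \leq(1+\alpha)^2\kappa+\sum_{b\in\Blk_v}\frac{\tr\overline\Psi_b}{w}
  \leq(1+\alpha)^2\kappa+\frac{3g\beta}{w}\kappa+\alpha\kappa
  =\bigl((1+\alpha)^2+2\alpha\bigr)\kappa .
\]
Passing from $\overline\Gamma$ to $\Gamma$ adds at most $\alpha\kappa$.
By Lemma~\ref{le:round} and $\alpha\leq1/7$, the rank of $Q$ is at most $K$
and at most
\[
  (1+\alpha)\bigl((1+\alpha)^2+3\alpha\bigr)\kappa
  =(1+6\alpha+6\alpha^2+\alpha^3)\kappa\leq(1+7\alpha)\kappa
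  =(1+\eta)\kappa .
\]

For the error, Lemma~\ref{le:directions} yields
\[
  \Err_b(\widetilde\Gamma^{(i)})
  \preceq(I-P_b^{(i)})\Err_b(\Gamma^{(i)})(I-P_b^{(i)})
  \preceq\Psi_b^{(i)} .
\]
Averaging gives $\Err_b(\overline\Gamma)\preceq\overline\Psi_b$, and
therefore
$\Err_b(\Gamma)\preceq(I-\overline P_b)\overline\Psi_b(I-\overline P_b)
\preceq3gI$.
By Lemma~\ref{le:round}, the squared error is at most
$3g^2+1\leq193/\eta^2$.
\end{proof}

% ============================================================
\section{Layers}

If we apply Theorem~\ref{th:segment} to an entire tree of logarithmic
depth, every cluster is visited $\Ord(\log^2n)$ times.
We can afford this in the upper part of the tree, which contains few
clusters.
A basis for the upper part extends to the lower part by restriction,
without any further error.
The blocks of the lower part belong to small subtrees and need fewer steps.

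\begin{definition}[Layers]
A division of $\ctI$ into $c$ \emph{layers} is a map
$\lambda\colon\ctI\to\{1,\ldots,c\}$ with $\lambda(v^+)\leq\lambda(v)$ for
all clusters $v$ except the root.
Every connected component of a layer defines a segment: $\Seg$ consists of
the component and all children of its clusters, and $\Blk$ consists of the
admissible leaves $b$ with $G_b\neq0$ whose row cluster lies in the
component.
\end{definition}

Each cluster $v$ lies in exactly one component, and we call the
corresponding segment its \emph{own} segment.
If $\lambda(v^+)<\lambda(v)$, then $v$ is also a leaf of the own segment of
$v^+$.

\begin{lemma}[Merging]
\label{le:merge}
Assume that for every segment an isometric sweep has produced a cluster
basis of rank at most $k_0\leq K$, and let $Q_v$ denote the matrix for $v$
in its own segment.
In $\Ord(nk^2)$ operations, we can compute an isometric cluster basis
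$\overline Q$ for $\ctI$ of rank at most $\min\{ck_0,2K\}$ with
$\range Q_v\subseteq\range\overline Q_v$ for all $v\in\ctI$.
\end{lemma}
\begin{proof}
If $\lambda(v^+)<\lambda(v)$, the basis matrix for $v$ in the own segment
of $v^+$ has the form $V_vT_v$ with a known matrix $T_v$ of at most $k_0$
columns, since $v$ is a leaf of this segment.
If $\lambda(v^+)=\lambda(v)$, we let $T_v$ have no columns.
Starting with a matrix without columns in the root, we compute isometric
matrices $U_v$ with
\[
  \range U_v=\range\begin{pmatrix}E_vU_{v^+}&T_v\end{pmatrix}
  \subseteq\bbbr^{K_v}.
\]
By induction, $U_v$ has at most $\min\{(\lambda(v)-1)k_0,K\}$ columns.

The matrices $\begin{pmatrix}Q_v&V_vU_v\end{pmatrix}$ form a cluster basis.
Indeed, $(V_{v^+}U_{v^+})|_{\hat v}=V_vE_vU_{v^+}$ lies in the range of
$V_vU_v$.
The matrix $Q_{v^+}|_{\hat v}$ lies in the range of $Q_v$ if
$\lambda(v^+)=\lambda(v)$, and in the range of $V_vT_v$, hence of $V_vU_v$,
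otherwise.
The transfer matrices are obtained from those of the segments and from
$U_v^*E_vU_{v^+}$ and $U_v^*T_v$.
Orthogonalization gives $\overline Q$.
All steps take $\Ord(K^3+k^3)$ operations per cluster, independently of
$c$.
\end{proof}

More than two layers are useful if the number of clusters decreases
geometrically with the height.

\begin{definition}[Balanced tree]
A cluster tree $\mathcal{T}$ is \emph{balanced} with constants
$C_{\mathrm{bal}}\geq1$ and $q>1$ if
\[
  \#\{t\in\mathcal{T}\ :\ \height(t)\geq h\}
  \leq C_{\mathrm{bal}}\,q^{-h}\,\#\mathcal{T}
  \qquad\text{for all }h\geq0 .
\]
\end{definition}

Under Assumption~\ref{as:trees}, this holds with $q=2$ if, e.g., the levels
of all leaves differ by at most a constant.
We define $\log^{(0)}n:=n$ and
$\log^{(j+1)}n:=\max\{1,\log_2(\log^{(j)}n)\}$, write $\log n$ for
$\log^{(1)}n$, and let $\log^*n$ be the smallest $j\geq1$ with
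$\log^{(j)}n=1$.

\begin{theorem}[Multiplication]
\label{th:main}
Let $X$ and $Y$ be $\mathcal{H}^2$-matrices of rank at most $k$, let
Assumption~\ref{as:trees} hold, and let $\epsilon\in(0,1)$ and
$\eta\in(0,1]$.
An $\mathcal{H}^2$-matrix $Z$ for $\ctIK$ that equals $G=XY$ on the
inadmissible leaves and satisfies
\[
  \|G_b-Z_b\|_2\leq\epsilon\|G_b\|_2
  \qquad\text{for all admissible leaves }b
\]
can be computed deterministically with each of the following pairs of
bounds.

If $\ctI$ and $\ctK$ have at most $L$ levels:
\begin{itemize}
  \item[(a)] $\Ord(nk^2L\log n)$ operations and rank at most
    $(1+\eta)\,\kappa(\eta\epsilon/20)$,
  \item[(b)] $\Ord(nk^2)$ operations and rank at most
    $2(1+\eta)\,\kappa\bigl(\epsilon/(CL^{3/2}\log^{1/2}n)\bigr)$.
\end{itemize}

If $\ctI$ and $\ctK$ are balanced and $c\in\{1,\ldots,\log^*n\}$:
\begin{itemize}
  \item[(c)] $\Ord(nk^2(\log^{(c)}n)^2)$ operations and rank at most
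    $c(1+\eta)\,\kappa(\eta\epsilon/20)$, in particular $\Ord(nk^2)$
    operations for $c=\log^*n$,
  \item[(d)] $\Ord(nk^2)$ operations and rank at most
    $c(1+\eta)\,\kappa\bigl(\epsilon/(C(\log^{(c-1)}n)^C)\bigr)$.
\end{itemize}
In all cases, the rank is also $\Ord(k)$.
The constant $C$ and the implied constants depend only on $\eta$ and on the
constants in Assumption~\ref{as:trees} and, for (c) and (d), on
$C_{\mathrm{bal}}$ and $q$.
\end{theorem}
\begin{proof}
We compute $G$ by Lemma~\ref{le:exact} and divide $\ctI$ into layers as
described below.
We treat each segment by Theorem~\ref{th:segment} or Lemma~\ref{le:plain}
and merge the results by Lemma~\ref{le:merge}.
We do the same for $G^*$ and $\ctK$.
With $c$ layers, the resulting bases $\overline Q$ and $\overline Q'$ have
a rank of at most $\min\{c(1+\eta)\kappa(\delta),2K\}$.

For an admissible leaf $b=(t,r)$, let $P$ and $P'$ be the orthogonal
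projections onto the ranges of $\overline Q_t$ and $\overline Q'_r$, and
let $Z_b:=PG_bP'$.
The coupling matrices
$(\overline Q_t^*V_t)S_b(W_r^*\overline Q'_r)$ are obtained from cluster
basis products.
Apart from the segments, all of this takes $\Ord(nk^2)$ operations.

Let $\gamma$ be the maximum of $193/\eta^2$ and the numbers $\beta\,\#\Seg$
of all segments in both trees that are treated by Lemma~\ref{le:plain}.
It does not depend on $\delta$.
The two terms in $G_b-Z_b=(I-P)G_b+PG_b(I-P')$ have orthogonal ranges, so
(\ref{eq:back}) and its counterpart for $G^*$ yield
\[
  \|G_b-Z_b\|_2^2\leq\|(I-P)G_b\|_2^2+\|G_b(I-P')\|_2^2
  \leq2(\gamma+1)\delta^2\|G_b\|_2^2 .
\]
If Lemma~\ref{le:plain} is not used, we have $2(\gamma+1)\leq388/\eta^2$
and choose $\delta:=\eta\epsilon/20$.
Otherwise we choose $\delta:=\epsilon/\sqrt{2(\gamma+1)}$.
This ensures the required accuracy.
It remains to choose the layers.
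Let $N:=\#\ctI$, so that $N\leq2n$ and $K^3N=\Ord(nk^2)$.

\emph{Part (a).}
We use one layer and Theorem~\ref{th:segment}, with
$\beta\leq C_{\mathrm{sp}}L$ and $\#\Blk\leq C_{\mathrm{sp}}N$.

\emph{Part (b).}
Let $\mu:=L^2\log n$.
The first layer consists of the clusters with at least $\mu$ descendants,
the second of all others.
Clusters on the same level have disjoint sets of descendants, so the first
layer contains at most $LN/\mu$ clusters.
Its segment is larger by a factor of at most $1+C_{\mathrm{ch}}$, and
Theorem~\ref{th:segment} treats it in
$\Ord(K^3(LN/\mu)L\log n)=\Ord(K^3N)$ operations.
The segments of the second layer are disjoint and have fewer than $\mu$
clusters each.
We treat them by Lemma~\ref{le:plain} in $\Ord(K^3N)$ operations and get
$\gamma=\Ord(L\mu)=\Ord(L^3\log n)$.

\emph{Part (c).}
Let $\ell_j:=\log^{(j)}n$.
Since $\ctI$ is balanced, its root has a height of at most
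$\log_q(C_{\mathrm{bal}}N)$.
We can therefore fix a constant $a$ with $q^a\geq8$ such that all heights
are less than $a\ell_1$.
For $j<c$, layer $j$ consists of the clusters with
$a\ell_{j+1}\leq\height(v)<a\ell_j$, and layer $c$ consists of those with
$\height(v)<a\ell_c$.
A segment of layer $j$ satisfies
\begin{equation}\label{eq:sizes}
  \beta\leq C_{\mathrm{sp}}(a\ell_j+1),\qquad
  \#\Seg\leq C_{\mathrm{ch}}^{a\ell_j+1},\qquad
  \#\Blk\leq C_{\mathrm{sp}}\,\#\Seg,
\end{equation}
so Theorem~\ref{th:segment} takes $\Ord(K^3\ell_j^2)$ operations per
cluster.
For $j<c$, the total size of the segments of layer $j$ is at most
\[
  (1+C_{\mathrm{ch}})C_{\mathrm{bal}}\,q^{-a\ell_{j+1}}N
  \leq(1+C_{\mathrm{ch}})C_{\mathrm{bal}}\,\ell_j^{-3}N,
\]
and this layer takes $\Ord(K^3N/\ell_j)$ operations.
For $j+1<c\leq\log^*n$, we have $\ell_{j+1}>1$ and thus
$\ell_j=2^{\ell_{j+1}}\geq\frac32\ell_{j+1}$.
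This implies $\sum_{j=1}^{c-1}1/\ell_j\leq3$, and the layers
$1,\ldots,c-1$ together take $\Ord(K^3N)$ operations.
Layer $c$ takes $\Ord(K^3N\ell_c^2)$ operations.

\emph{Part (d).}
We use the layers of part (c), but treat layer $c$ by Lemma~\ref{le:plain}
in $\Ord(K^3N)$ operations.
By (\ref{eq:sizes}) and $2^{\ell_c}\leq2\ell_{c-1}$, we have
$\sqrt{2(\gamma+1)}\leq C\ell_{c-1}^C$ for a suitable constant $C$.
\end{proof}

\begin{remark}[Updates and recompression]
Only Lemma~\ref{le:exact} uses the fact that $G$ is a product.
Theorem~\ref{th:main} therefore also applies to the recompression of any
$\mathcal{H}^2$-matrix of rank $\Ord(k)$ for $\ctIK$.
This includes the update $Z_0+XY$ of an $\mathcal{H}^2$-matrix $Z_0$ of
rank $k$ for $\ctIK$: we concatenate the bases of the two terms and
orthogonalize them.
The errors and the optimal rank then refer to the sum, even if the terms
nearly cancel.
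\end{remark}

To summarize, an algorithm can lose a factor in the number of operations,
in the rank, or in the tolerance at which the rank is compared with the
optimum.
For balanced trees, Theorem~\ref{th:main} keeps any two of these factors
bounded, while the third is $\Ord(\log^*n)$ or a power of an arbitrarily
often iterated logarithm.
We do not know whether all three can be bounded at the same time.
The behavior of the algorithms in floating-point arithmetic also remains to
be analyzed.

% ============================================================
\end{document}
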